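# Roll and the Differential Flatness of Axisymmetric Fin-Steered AUVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the internal sway and heave dynamics of an underactuated marine vehicle can be removed by a choice of outputs, that is, when the vehicle is differentially flat. We consider an axisymmetric six degree-of-freedom vehicle with unequal added masses, linear damping and no hydrostatic forces or moments, driven by thrust, a roll moment and stern fins. We prove that it is flat on an open dense set of motions, owing to a gyroscopic coupling between roll and steering. For the converse results, we assume that one dimensionless inertia parameter is positive and not an integer. If the roll rate is held at zero, or the coupling is neglected, the vehicle then has no flat output of any order near any motion. The same is true of the standard planar model of a rudder-steered ship with linear damping. As a consequence, no mirror-symmetric flat output of the rolling vehicle is regular on a motion in the mirror plane.

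## 1. Introduction

Most autonomous underwater vehicles (AUVs) and ships are driven by a propeller and steered by control surfaces at the stern. Their lateral velocities cannot be commanded independently. Every guidance law for such a vehicle must therefore account for dynamics that it does not control directly.

The usual approach is to choose outputs with a geometric meaning and to bound the remaining states. Line-of-sight guidance does this under a limit on the path curvature (Belleter et al., 2019). The *hand position* method linearizes the motion of one point and leaves internal dynamics (Paliotta et al., 2019). Matouš et al. (2022) treat formations of six degree-of-freedom (6DOF) vehicles, and bound sway and heave under an inequality between damping and turning. They also observe that a 6DOF vehicle has a spare rotational freedom, which they fix by minimizing the angular velocity.

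Another approach is to look for a *flat output*, which leaves no internal dynamics (Fliess et al., 1995). The position is such an output for a hovercraft (Sira-Ramírez and Agrawal, 2004). Vessels with unequal added masses are often regarded as non-flat (Degorre et al., 2025). Nevertheless, De Doná et al. (2015) and Klotz and Vassiliou (2026) prove flatness of underactuated surface vessel models. To our knowledge, no flatness result covers unequal added masses combined with a steering force that acts sideways, as the force of a fin or rudder does. For a planar vehicle of this kind, Rathinam and Murray (1998) exclude flat outputs that depend on the configuration only. Excluding all flat outputs is harder, because there is no a priori bound on their order, and because these vehicles pass the ruled manifold test of Sluis (1993) and Rouchon (1994).

This paper settles the question for axisymmetric fin-steered vehicles with linear damping and no hydrostatic terms. The answer depends on the spare rotational freedom.

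- If the vehicle may roll, it is flat on an open dense set of motions (Theorem 1). The proof uses a gyroscopic term that is absent from the sway and heave equations of Matouš et al. (2022).
- Suppose that the inertia parameter $k$ in (4) is positive and not an integer. If the vehicle does not roll, or the gyroscopic term is dropped, it is nowhere flat. The same holds for the planar rudder-steered ship. In fact, no finite-order formula containing even one arbitrary function generates nondegenerate motions of these models (Theorem 2).
- Under the same condition, a mirror-symmetric flat output of the rolling vehicle cannot be singularity-free (Corollary 2).

The negative results compare highest derivatives, an idea due to Hilbert (1912) and developed by Rouchon (1994) and Avanessoff and Pomet (2007). We integrate the resulting conditions and show that the transcendental functions that appear are incompatible with the dynamics.

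Section 2 derives the model, and Section 3 states the problem. Section 4 constructs the flat outputs. Section 5 proves the negative results, and Section 6 concludes. The appendix contains two transcendence lemmas.

## 2. The AUV Model

All positions and velocities are measured relative to the water, which may move with a constant irrotational current. Let $\mathbf R\in SO(3)$ be the orientation and $\boldsymbol\omega=\langle p,q,r\rangle$ the angular velocity, where angled brackets denote concatenation. Let $\mathbf n=\mathbf R\mathbf e_1$ be the longitudinal axis and $\boldsymbol\Pi=\mathbf I-\mathbf n\mathbf n^{\rm T}$.

**Assumption 1.** The inertia and damping are invariant under rotations about the longitudinal axis and under reflections in planes that contain it.

There is then a point $\mathbf x_0$ on the axis at which the inertia matrix, including added mass, is ${\rm diag}(m_1,m_2,m_2,J_1,J_2,J_2)$.

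**Assumption 2.** The damping matrix is constant.

**Assumption 3.** Weight and buoyancy are equal and act at the same point.

**Assumption 4.** The inputs are a surge force, a roll moment, and a fin force $\mathbf F\perp\mathbf n$ applied at $\mathbf x_0-\ell\mathbf n$, where $\ell>0$.

Let $u=\mathbf n\cdot\dot{\mathbf x}_0$ and $\mathbf v_0=\boldsymbol\Pi\dot{\mathbf x}_0$. The linear and angular momenta are $m_1u\mathbf n+m_2\mathbf v_0$ and $J_1p\,\mathbf n+J_2\,\mathbf n\times\dot{\mathbf n}$. The lateral parts of Kirchhoff's equations (Fossen, 2011) are therefore

$$
\begin{aligned}
m_2\boldsymbol\Pi\dot{\mathbf v}_0+m_1u\dot{\mathbf n}&=\mathbf F-d_{22}\mathbf v_0-d_{26}\dot{\mathbf n},\\
J_2\boldsymbol\Pi\ddot{\mathbf n}-J_1p\,\mathbf n\times\dot{\mathbf n}+(m_2-m_1)u\mathbf v_0&=-\ell\mathbf F-d_{62}\mathbf v_0-d_{66}\dot{\mathbf n},
\end{aligned}\tag{1}
$$

where the $d_{ij}$ are damping coefficients.

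As in Børhaug et al. (2007), we move the origin to the pivot point $\mathbf x=\mathbf x_0+J_2\mathbf n/(m_2\ell)$. Write $\mathbf v_\perp=\boldsymbol\Pi\dot{\mathbf x}=\mathbf R\langle0,v,w\rangle$. Eliminating $\mathbf F$ from (1) gives

$$
\dot{\mathbf x}=u\mathbf n+\mathbf v_\perp,\qquad
\boldsymbol\Pi\dot{\mathbf v}_\perp=X(u)\dot{\mathbf n}+Y(u)\mathbf v_\perp+\gamma p\,\mathbf n\times\dot{\mathbf n}.\tag{2}
$$

In body coordinates, the second equation reads

$$
\dot v=X(u)r+Y(u)v+pw+\gamma pq,\qquad
\dot w=-X(u)q+Y(u)w-pv+\gamma pr.\tag{3}
$$

Here $X(u)=X_0+X_1u$ and $Y(u)=Y_0+Y_1u$. The constants $X_0,Y_0$ come from the damping, and

$$
Y_1=-\frac{m_2-m_1}{m_2\ell},\qquad \gamma=\frac{J_1}{m_2\ell},\qquad
k:=1+X_1=\Big(1-\frac{m_1}{m_2}\Big)\Big(1+\frac{J_2}{m_2\ell^2}\Big).\tag{4}
$$

The other four equations of motion only determine the inputs, so it suffices to study (2). We treat its five coefficients as arbitrary real constants and distinguish three models.

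- $\Sigma_6$ is system (2), with unknowns $(\mathbf x,\mathbf R)$.
- $\Sigma_5$ is system (2) without its last term, with unknowns $(\mathbf x,\mathbf n)$. It describes the vehicle exactly when $p\equiv0$.
- $\Sigma_3$ consists of the motions of $\Sigma_5$ in the plane $\mathbf e_3^\perp$. With heading $\psi$ and $\mathbf n^\perp=\mathbf e_3\times\mathbf n$, it reads

$$
\dot{\mathbf x}=u\mathbf n+v\mathbf n^\perp,\qquad\dot\psi=r,\qquad\dot v=X(u)r+Y(u)v.\tag{5}
$$

*Remark.* For $\gamma=0$, (3) is the axisymmetric case of equation (7) in Matouš et al. (2022), and $\Sigma_6$ is $\Sigma_5$ together with a free roll angle. Model (5) is also the standard model of a port-starboard symmetric ship (Belleter et al., 2019). Steering by pure moments corresponds to $\ell\to\infty$, so that $Y_1=\gamma=0$.

The negative results need one more assumption.

**Assumption 5.** The number $k=1+X_1$ is positive and not an integer.

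*Remark.* A slender hull has $m_2>m_1$, so (4) gives $k>0$, $Y_1\ne0$ and $\gamma\neq0$. For example, a hull of length $L$ with $m_1=m_2/2$, $J_2=m_2L^2/12$ and $\ell=L/2$ has $k=2/3$.

## 3. The Flatness Problem

The *jet* of a smooth function at time $t$ consists of $t$ and the values of all its derivatives at $t$, including the zeroth. Functions of jets depend on finitely many entries, and a neighborhood of a jet restricts finitely many entries.

A *parametrization* of a model is a smooth map

$$
\Phi\big(t,\mathbf y,\dot{\mathbf y},\dots,\mathbf y^{(j)}\big),\qquad \mathbf y\in\mathbb R^m,
$$

defined on an open set, that turns every smooth $\mathbf y(t)$ with jets in this set into a trajectory of the model. The integers $j$ and $m$ are arbitrary.

The model is *flat near a jet* if there exist a parametrization $\Phi$ and a smooth function $\mathbf y$ of the trajectory's jet that are locally inverse to each other. We then call $\mathbf y$ a *flat output*. The model is *generically flat* if it is flat near every jet in an open dense set, and *nowhere flat* if it is flat near no jet.

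Our goal is to decide which of the two alternatives holds for each model.

## 4. Flat Outputs

In each construction, we prescribe some of the variables so that the others obey a linear time-varying equation.

### 4.1 A linear criterion

Consider a system of the form

$$
\dot{\boldsymbol\xi}=\mathbf A\boldsymbol\xi+\mathbf b\nu+\mathbf g,\qquad\boldsymbol\xi\in\mathbb R^N,\quad\nu\in\mathbb R.\tag{6}
$$

The coefficients are functions of the jet of further variables $\boldsymbol\alpha$, which move freely in a connected open set. We take $\mathbf A,\mathbf b$ analytic and $\mathbf g$ smooth. Define

$$
\mathbf b_0=\mathbf b,\qquad\mathbf b_{j+1}=\mathbf A\mathbf b_j-\dot{\mathbf b}_j,\qquad\Delta=\det[\mathbf b_0,\dots,\mathbf b_{N-1}].
$$

The next lemma restates the canonical form of Silverman (1966).

**Lemma 1.** *Where $\Delta\neq0$, let $\mathbf c$ be the last row of $[\mathbf b_0,\dots,\mathbf b_{N-1}]^{-1}$ and let $\zeta=\mathbf c\boldsymbol\xi$. Then $\langle\boldsymbol\alpha,\zeta\rangle$ is a flat output. If $(\mathbf A,\mathbf b)$ is controllable on a compact interval for one smooth $\boldsymbol\alpha(t)$, then $\Delta\ne0$ on an open dense set.*

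**Proof.** Let $\mathbf c_0=\mathbf c$ and $\mathbf c_{i+1}=\dot{\mathbf c}_i+\mathbf c_i\mathbf A$. Then

$$
\tfrac{d}{dt}(\mathbf c_i\mathbf b_j)=\mathbf c_{i+1}\mathbf b_j-\mathbf c_i\mathbf b_{j+1}.
$$

By induction on $i$, the product $\mathbf c_i\mathbf b_j$ is $0$ for $i+j\le N-2$ and $1$ for $i+j=N-1$. Hence $\mathbf c_0,\dots,\mathbf c_{N-1}$ are independent. With $g_0=0$ and $g_{i+1}=\dot g_i+\mathbf c_i\mathbf g$, we get

$$
\zeta^{(i)}=\mathbf c_i\boldsymbol\xi+g_i\quad(i<N),\qquad\zeta^{(N)}=\mathbf c_N\boldsymbol\xi+g_N+\nu.
$$

These equations determine $\boldsymbol\xi$ and $\nu$. Conversely, if they define $\boldsymbol\xi$ and $\nu$ from an arbitrary $\zeta$, differentiation gives $\mathbf c_i(\dot{\boldsymbol\xi}-\mathbf A\boldsymbol\xi-\mathbf b\nu-\mathbf g)=0$ for all $i<N$. This is (6).

Now suppose that $\Delta\equiv0$. Let $\boldsymbol\alpha(t)$ be polynomial and let $\boldsymbol\Psi$ be a fundamental matrix of $\mathbf A$. The $j$th derivative of $\boldsymbol\Psi^{-1}\mathbf b$ is $(-1)^j\boldsymbol\Psi^{-1}\mathbf b_j$. The entries of $\boldsymbol\Psi^{-1}\mathbf b$ are thus analytic with zero Wronskian, so they are linearly dependent, and the controllability Gramian is singular. By approximation, it is singular for every smooth $\boldsymbol\alpha$. One controllable example therefore implies $\Delta\not\equiv0$, and the claim follows by analyticity. ∎

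### 4.2 The rolling vehicle

Let $\phi,\theta,\psi$ be Euler angles, so that $p=\dot\phi-\dot\psi\sin\theta$. The model has no preferred direction, so the singularity of this chart can be placed anywhere. We prescribe $\boldsymbol\alpha=\langle\psi,\theta,u\rangle$ and take the roll rate as the input. Then $\Sigma_6$ becomes

$$
\begin{aligned}
\dot{\mathbf x}&=\mathbf v_\perp+u\mathbf n,\\
\boldsymbol\Pi\dot{\mathbf v}_\perp&=Y(u)\mathbf v_\perp+\gamma(\mathbf n\times\dot{\mathbf n})\,p+X(u)\dot{\mathbf n},\\
\dot\phi&=p+\dot\psi\sin\theta.
\end{aligned}\tag{7}
$$

With $\mathbf v_\perp$ expressed in the frame of zero roll angle, this has the form (6) with $N=6$.

The roll angle itself plays no part in path following. We therefore also consider the model $\overline\Sigma_6$ with unknowns $(\mathbf x,\mathbf n,p)$, given by the first two lines of (7).

Where $\dot{\mathbf n}\neq\mathbf 0$, let $\kappa=\|\dot{\mathbf n}\|$. The frame $(\mathbf n,\dot{\mathbf n}/\kappa,\mathbf n\times\dot{\mathbf n}/\kappa)$ has an angular velocity of the form $\langle\tau,0,\kappa\rangle$. A motion is called *helical* if $u,\kappa,\tau$ are constant and $\kappa\tau\ne0$.

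**Theorem 1.** *Let $\gamma\neq0$.*

*(a) $\Sigma_6$ is generically flat. A flat output is $\langle\psi,\theta,u,\zeta\rangle$, where $\zeta$ is the linear function of $\mathbf x,\mathbf v_\perp,\phi$ given by Lemma 1.*

*(b) $\overline\Sigma_6$ has a flat output of the same form, without $\phi$, near every jet of every helical motion with $Y(u)\neq0$.*

**Proof.** (a) By Lemma 1, it suffices to find one $\boldsymbol\alpha(t)$ for which (7) is controllable. Keep $u$ constant. Let $\mathbf n(t)$ run smoothly around a nondegenerate geodesic triangle inside the chart, with $\dot{\mathbf n}=\mathbf 0$ exactly at the vertices. The unit normals $\mathbf m_1,\mathbf m_2,\mathbf m_3$ of the three great circles are linearly independent.

If (7) were uncontrollable, a nonzero solution of the adjoint equation would annihilate the input vector. Such a solution consists of constants $\boldsymbol\lambda\in\mathbb R^3$, $c\in\mathbb R$ and a vector $\boldsymbol\mu(t)\perp\mathbf n(t)$ with

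$$
\boldsymbol\Pi\dot{\boldsymbol\mu}=-Y\boldsymbol\mu-\boldsymbol\Pi\boldsymbol\lambda,\qquad\gamma\,\boldsymbol\mu\cdot(\mathbf n\times\dot{\mathbf n})+c=0.
$$

At a vertex, the second equation gives $c=0$. On side $i$, the vector $\mathbf n\times\dot{\mathbf n}$ is a nonzero multiple of $\mathbf m_i$, so $\boldsymbol\mu\cdot\mathbf m_i=0$ there. The first equation then gives $\boldsymbol\lambda\cdot\mathbf m_i=0$. Hence $\boldsymbol\lambda=\mathbf 0$. At the common vertex of sides 1 and 2, $\boldsymbol\mu$ is orthogonal to $\mathbf m_1$, $\mathbf m_2$ and $\mathbf n$, so it vanishes. By uniqueness, $\boldsymbol\mu\equiv\mathbf 0$. This is a contradiction.

(b) Express $\mathbf x$ and $\mathbf v_\perp$ in the frame defined above, with components $\mathbf z$ and $\langle0,v_2,v_3\rangle$. This orthogonal change of variables does not affect whether $\Delta$ vanishes. Without the forcing terms, the system is time-invariant:

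$$
\dot{\mathbf z}=-\langle\tau,0,\kappa\rangle\times\mathbf z+\langle0,v_2,v_3\rangle,\qquad
\dot v_2=Yv_2+\tau v_3,\qquad\dot v_3=Yv_3-\tau v_2+\gamma\kappa p.
$$

We apply the Hautus test. A left eigenvector that annihilates the input has the form $\langle\mathbf l,\mu,0\rangle$. If $\rho$ is its eigenvalue, then

$$
\langle-\kappa l_2,\ \kappa l_1-\tau l_3,\ \tau l_2\rangle=\rho\,\mathbf l,\qquad l_2=(\rho-Y)\mu,\qquad l_3=-\tau\mu.
$$

If $\mathbf l=\mathbf 0$, then $\mu=0$. So $\mathbf l$ is an eigenvector of a skew-symmetric matrix, and ${\rm Re}\,\rho=0$. The equation $\tau l_2=\rho l_3$ gives $(2\rho-Y)\mu=0$, hence $\mu=0$. It follows that $l_2=l_3=0$, and then $l_1=0$. No such eigenvector exists, so $\Delta\ne0$. ∎

*Remark.* Part (b) requires no inequality between curvature and damping. However, the roll rate acts through the product $\gamma p$, so a very slender vehicle may need fast rolling. Evaluating the output also requires the velocity relative to the water.

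### 4.3 Steering by pure moments

The following result completes the positive side of the classification. Its planar part is close to the surface vessel results cited in Section 1, and is included for completeness.

**Proposition 1.** *(a) A 6DOF rigid vehicle with any positive definite inertia matrix, constant damping matrix and smooth restoring term $\mathbf g(\mathbf R)$ is generically flat if its inputs are a surge force and three pure moments.*

*(b) If $Y_1=0$ and $X_1\notin\{0,1\}$, then $\Sigma_5$ and $\Sigma_3$ are generically flat.*

**Proof.** (a) Prescribe the orientation. Let $\mathbf z=\mathbf R^{\rm T}\mathbf x$, and let $\mathbf P$ be the linear momentum in body coordinates. The moment equations only determine the three moments. Up to forcing terms that depend on $\mathbf R$ and $\boldsymbol\omega$, the remaining equations are

$$
\dot{\mathbf z}=-\boldsymbol\omega\times\mathbf z+\mathbf H\mathbf P,\qquad\dot{\mathbf P}=-\boldsymbol\omega\times\mathbf P+\mathbf E\mathbf P+\mathbf e_1\nu,\tag{8}
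$$

where $\mathbf E$ is constant, and $\mathbf H$ is constant, symmetric and invertible.

Choose a unit vector $\mathbf a$ that is neither parallel nor orthogonal to $\mathbf e_1$, with $\mathbf a^{\rm T}\mathbf H\mathbf a\notin\{0,{\rm tr}\,\mathbf H\}$. Every complex eigenvector $\boldsymbol\epsilon$ of $\mathbf a\times(\cdot)$ then satisfies $\epsilon_1\ne0$ and $\boldsymbol\epsilon^*\mathbf H\boldsymbol\epsilon\neq0$. We claim that (8) is controllable for $\boldsymbol\omega=\Omega\mathbf a$ with a large constant $\Omega$.

Otherwise, along a sequence $\Omega\to\infty$, there are unit left eigenvectors $\langle\mathbf l,\boldsymbol\mu\rangle$ with

$$
\Omega\,\mathbf a\times\mathbf l=\rho\mathbf l,\qquad\mathbf H\mathbf l+\mathbf E^{\rm T}\boldsymbol\mu+\Omega\,\mathbf a\times\boldsymbol\mu=\rho\boldsymbol\mu,\qquad\mu_1=0.
$$

Pass to a subsequence on which $\mathbf l$, $\boldsymbol\mu$ and $\rho/\Omega$ converge. The limits of $\mathbf l$ and $\boldsymbol\mu$ lie in an eigenspace of $\mathbf a\times(\cdot)$. Since $\mu_1=0$, we get $\boldsymbol\mu\to\mathbf 0$, and $\mathbf l$ tends to a unit eigenvector. The operator $\mathbf a\times(\cdot)$ is normal, so multiplying the second equation by $\mathbf l^*$ gives $\mathbf l^*\mathbf H\mathbf l=-\mathbf l^*\mathbf E^{\rm T}\boldsymbol\mu\to0$. This contradicts the choice of $\mathbf a$. Lemma 1 now applies.

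(b) For $\Sigma_5$, prescribe $\mathbf n$, complete it to an orientation, and set $\mathbf P=\langle-X_1u,v,w\rangle$. By (3) with $\gamma=0$, the system has the form (8) with $\mathbf H={\rm diag}(-1/X_1,1,1)$. Different completions only rotate the coordinates, so the controllable example from (a) applies.

For $\Sigma_3$, prescribe $\psi$. Let $\nu=\mathbf n\cdot\mathbf x$, $\xi_1=\mathbf n^\perp\cdot\mathbf x$ and $\xi_2=v-X_1r\nu$. Then (5) is equivalent to $u=\dot\nu-r\xi_1$ and

$$
\dot\xi_1=\xi_2+(X_1-1)r\nu,\qquad\dot\xi_2=-X_1r^2\xi_1+Y_0\xi_2+X_1(Y_0r-\dot r)\nu+X_0r.
$$

Here $\Delta$ is a polynomial in which $r\ddot r$ has the nonzero coefficient $X_1(X_1-1)$. ∎

## 5. Analysis of the Non-rolling Vehicle

In this section, $Y_1\neq0$ unless stated otherwise. Let $h(u)=X(u)+u=X_0+ku$. The equation of $\Sigma_5$ has the two equivalent forms

$$
\boldsymbol\Pi\dot{\mathbf v}_\perp=X(u)\dot{\mathbf n}+Y(u)\mathbf v_\perp,\tag{9}
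$$

$$
\boldsymbol\Pi\ddot{\mathbf x}=h(u)\dot{\mathbf n}+Y(u)\mathbf v_\perp.\tag{10}
$$

Some special motions can be parametrized, for instance straight runs with arbitrary speed. To exclude them, we call a jet of $\Sigma_5$ *nondegenerate* if

$$
h(u)\neq0,\qquad\dot{\mathbf n}\times\mathbf v_\perp\neq\mathbf 0.\tag{11}
$$

We call a jet of $\Sigma_3$ *nondegenerate* if

$$
h(u)\ne0,\quad r\ne0,\quad\Theta:=X_1\dot r+(X_0Y_1-X_1Y_0)r\neq0,\quad X\Big(u-\frac{d}{dt}\frac vr\Big)\ne0.\tag{12}
$$

The state and $\dot r$ can be chosen freely, and $X_1\notin\{-1,0\}$ by Assumption 5. Hence nondegenerate jets are open and dense in both models.

**Theorem 2.** *Let $Y_1\ne0$ and let Assumption 5 hold. Consider any parametrization of $\Sigma_5$ or $\Sigma_3$. On every open set where it produces nondegenerate jets, $\mathbf x$ and $\mathbf n$ are locally functions of $t$ alone.*

**Proof.** We regard all variables as functions of the jet of $\mathbf y$. A dot denotes the total derivative, and (9) and (10) are identities.

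Suppose that the claim fails. Then some component, say $y_1$, has a highest derivative $\eta=y_1^{(K)}$, $K\geq0$, on which $(\mathbf x,\mathbf n)$ depends. A prime denotes $\partial/\partial\eta$. The *order* of a function is that of the highest derivative of $y_1$ it depends on, and a function is *low* if its order is less than $K$. A *fiber* is a line on which only $\eta$ varies. We shrink the open set to a smaller box whenever convenient. The chain rule gives two facts.

- If $f$ has order at most $K$, then so does $\dot f-f'\dot\eta$.
- If $f$ is low, then $f$ is constant on each fiber, and $\dot f$ is affine in $\eta$ with low coefficients.

*Step 1: two cases.* The coefficient of $\ddot\eta$ in (10) gives $\boldsymbol\Pi\mathbf x'=\mathbf 0$, so $\mathbf x'=a\mathbf n$ for a scalar $a$. Consequently, $\mathbf v_\perp$ and $u-a\dot\eta$ have order at most $K$. The coefficient of $\dot\eta^2$ in (9) then gives $X_1a\,\mathbf n'=\mathbf 0$. After shrinking, one of the following holds.

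- (T) $\mathbf x$ is low and $\mathbf n'\neq\mathbf 0$.
- (S) $\mathbf n$ is low and $a\ne0$.

*Step 2: case (T), both models.* We have $\dot{\mathbf x}=\mathbf A\eta+\mathbf B$ with low vectors $\mathbf A,\mathbf B$. The coefficient of $\dot\eta$ in (10) gives

$$
\boldsymbol\Pi\mathbf A=h(u)\mathbf n'\neq\mathbf 0.\tag{13}
$$

Let $\mathbf a_1=\mathbf A/\|\mathbf A\|$, and write $\mathbf n=\cos\chi\,\mathbf a_1+\sin\chi\,\mathbf a_2$ with $\chi\in(0,\pi)$ and a unit vector $\mathbf a_2\perp\mathbf a_1$. By (13), $\mathbf n'$ lies in the span of $\mathbf a_1$ and $\mathbf a_2$, whereas $\mathbf a_2'$ is orthogonal to it. Hence $\mathbf a_2$ and $\mathbf a_3=\mathbf a_1\times\mathbf a_2$ are low, and $\chi'\ne0$. Write

$$
\dot{\mathbf x}=s\,\mathbf a_1+V\mathbf a_2+W\mathbf a_3,\qquad u=s\cos\chi+V\sin\chi.
$$

Here $V$ and $W$ are low, and $s$ is affine in $\eta$ with nonzero slope. Thus derivatives of low functions are affine in $s$. For $\Sigma_3$, $W=0$.

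Let $\mathbf n_\chi=-\sin\chi\,\mathbf a_1+\cos\chi\,\mathbf a_2$. The $\mathbf n_\chi$-component of (13) is $s'\sin\chi+h(u)\chi'=0$. This says that

$$
C=s\sin^k\chi+X_0G_{k-1}(\chi)+kVG_k(\chi),\qquad G_j(\chi)=\int_0^\chi\sin^j\vartheta\,d\vartheta,\tag{14}
$$

is low.

Let $\Omega=\mathbf a_2\cdot\dot{\mathbf a}_1$. We compute

$$
\mathbf n_\chi\cdot\ddot{\mathbf x}=-\dot s\sin\chi+\dot V\cos\chi+u\Omega+W\mathbf n_\chi\cdot\dot{\mathbf a}_3,\qquad\mathbf n_\chi\cdot\dot{\mathbf n}=\dot\chi+\Omega,
$$

$$
\dot C=\sin^{k-1}\chi\,\big(\dot s\sin\chi+h(u)\dot\chi\big)+kG_k\dot V.
$$

The $\mathbf n_\chi$-component of (10) therefore becomes

$$
\sin^{1-k}\chi\,\big(\dot C-kG_k\dot V\big)=\dot V\cos\chi-X(u)\Omega+W\mathbf n_\chi\cdot\dot{\mathbf a}_3+Y(u)(s\sin\chi-V\cos\chi).\tag{15}
$$

On a fiber, $\dot C$, $\dot V$, $\Omega$ and $\dot{\mathbf a}_3$ are affine in $s$ with constant coefficients, and (14) expresses $s$ in terms of $\chi$.

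Suppose first that $(X_0,V)\neq(0,0)$ on some fiber. Then (15) is a quadratic relation between $G_{k-1}$ and $G_k$. By Lemma A.1, it remains valid when these are replaced by indeterminates $g_1,g_2$. Let $\Lambda=-X_0g_1-kVg_2$, which is a nonzero linear form, and let $V_1,\Omega_1$ be the slopes of $\dot V,\Omega$ with respect to $s$. The terms of degree two, multiplied by $\sin^{2k}\chi/\Lambda$, give

$$
-kV_1g_2\sin\chi=\big(Y_1\sin\chi\cos\chi-X_1\Omega_1\cos\chi\big)\Lambda.
$$

Choose constants $g_1,g_2$ with $\Lambda=1$. The functions $\sin\chi$, $\cos\chi$ and $\sin\chi\cos\chi$ are linearly independent, so $Y_1=0$. This is a contradiction.

It remains to consider $X_0=0$ and $V\equiv0$. On a fiber we now have $s=C\sin^{-k}\chi$, with $C\ne0$ because $s$ is not constant. The $\mathbf a_3$-component of (10) is

$$
\dot W-s\,\mathbf a_1\cdot\dot{\mathbf a}_3=-ks\cos\chi\,(\mathbf n\cdot\dot{\mathbf a}_3)+(Y_0+Y_1s\cos\chi)W.\tag{16}
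$$

Both (15) and (16) are analytic in $\chi$, so they hold on all of $(0,\pi)$. The map $\chi\mapsto\pi-\chi$ preserves $s$ and $\sin\chi=|C/s|^{1/k}$, and changes the sign of $\cos\chi$.

The odd part of (16) gives $k\sin\chi\,(\mathbf a_2\cdot\dot{\mathbf a}_3)=Y_1W$. Hence $W|s|^{1/k}$ is affine in $s$, and so $W=0$ because $k\ne1$. The odd part of (15) then gives $Y_1s\sin\chi=X_1\Omega$. Hence $|s|^{1-1/k}$ is affine in $s$, which is false. This excludes (T).

*Step 3: case (S) for $\Sigma_5$.* Now let $s=\mathbf n\cdot\mathbf x$ and $\mathbf z=\boldsymbol\Pi\mathbf x$. Then $s'=a\ne0$ and $\mathbf z$ is low. There are low vectors $\mathbf N,\mathbf N_0,\mathbf Z,\mathbf Z_0$, all orthogonal to $\mathbf n$, such that

$$
\dot{\mathbf n}=\mathbf N\eta+\mathbf N_0,\qquad\boldsymbol\Pi\dot{\mathbf z}=\mathbf Z\eta+\mathbf Z_0,\qquad\mathbf v_\perp=s\dot{\mathbf n}+\boldsymbol\Pi\dot{\mathbf z}.
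$$

Use $s$ as the coordinate on a fiber. The coefficient of $\dot\eta$ in (9) gives

$$
\frac{d\mathbf v_\perp}{ds}=X_1\dot{\mathbf n}+Y_1\mathbf v_\perp,\tag{17}
$$

or equivalently

$$
(s\mathbf N+\mathbf Z)\frac{d\eta}{ds}=(X_1-1+Y_1s)(\mathbf N\eta+\mathbf N_0)+Y_1(\mathbf Z\eta+\mathbf Z_0).\tag{18}
$$

Suppose that $\mathbf N$ and $\mathbf Z$ are linearly dependent on this fiber. Take a unit vector $\mathbf m$ orthogonal to $\mathbf n,\mathbf N,\mathbf Z$. The $\mathbf m$-component of (18) holds for an interval of $s$, so $\mathbf m\cdot\mathbf N_0=\mathbf m\cdot\mathbf Z_0=0$. Then $\dot{\mathbf n}$ and $\mathbf v_\perp$ are both orthogonal to $\mathbf n$ and $\mathbf m$, which contradicts (11).

Otherwise, write $\mathbf N_0=\beta_1\mathbf N+\beta_2\mathbf Z$ and $\mathbf Z_0=\beta_3\mathbf N+\beta_4\mathbf Z$. Equation (18) splits into

$$
s\frac{d\eta}{ds}=(X_1-1+Y_1s)(\eta+\beta_1)+Y_1\beta_3,\qquad\frac{d\eta}{ds}=\beta_2(X_1-1+Y_1s)+Y_1(\eta+\beta_4).
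$$

Subtract $s$ times the second equation from the first. The terms in $s\eta$ cancel, so $\eta$ is a polynomial in $s$ of degree at most two, with $s^2$-coefficient $\beta_2Y_1/(X_1-1)$. Comparing the $s^2$-terms in the second equation gives $\beta_2=0$. That equation becomes $d\eta/ds=Y_1(\eta+\beta_4)$, which has no nonconstant polynomial solution. This proves the theorem for $\Sigma_5$.

*Step 4: case (S) for $\Sigma_3$.* Let $s=\mathbf n\cdot\mathbf x$ and $z=\mathbf n^\perp\cdot\mathbf x$. As in Step 3, $z$ is low and

$$
r=N\eta+N_0,\qquad\dot z=Z\eta+Z_0,\qquad u=\dot s-zr,\qquad v=sr+\dot z,
$$

with low coefficients. Equation (17) reads $dv/ds=X_1r+Y_1v$.

Suppose first that $N\equiv0$, so that $r$ is low. Then $C=(X_1r+Y_1v)e^{-Y_1s}$ is low. On a fiber, $\dot z=v-sr$ differs by a constant from

$$
f(s)=Ce^{Y_1s}/Y_1-rs.
$$

This function is nonconstant because $r\neq0$. Hence $Z\ne0$, and derivatives of low functions are affine in $f$. Differentiating the definition of $C$ and using (5), we get

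$$
\Theta=\big(\dot C-Y_0C+Y_1zrC\big)e^{Y_1s}.
$$

The right-hand side is a combination of $e^{Y_1s}$, $se^{Y_1s}$ and $e^{2Y_1s}$. The left-hand side has the form $c_0+c_1f$. Comparing the coefficients of $s$ and $1$ gives $c_1=c_0=0$. Thus $\Theta=0$, which contradicts (12).

We may therefore assume $N\ne0$, so that derivatives of low functions are affine in $r$. Let $\sigma=s+Z/N$, and shrink the set so that $\sigma\neq0$. The point $\mathbf x_c=\mathbf x-\sigma\mathbf n$ is low, and

$$
\dot{\mathbf x}_c=U\mathbf n+V\mathbf n^\perp,\qquad U=u-\dot\sigma,\qquad V=v-\sigma r=Z_0-ZN_0/N.\tag{19}
$$

Hence $U$ is affine in $r$, and $V$ is low. On a fiber, (17) becomes

$$
\sigma\frac{dr}{d\sigma}=(X_1-1+Y_1\sigma)r+Y_1V.
$$

Let $\mu(\sigma)=|\sigma|^{-X_1}e^{-Y_1\sigma}$, and let $G$ be a fixed primitive of $\mu$. The last equation says that

$$
C=\mu\sigma r-Y_1VG\tag{20}
$$

is low. Differentiating (20) and using (5) and (19), we obtain

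$$
\dot C=\mu\big[X(U)r+Y(U)(\sigma r+V)-\dot V\big]-Y_1G\dot V.\tag{21}
$$

If $V\equiv0$, then $C=\mu\sigma r\neq0$, and (21) becomes $\sigma\dot C=C[X(U)+\sigma Y(U)]$. By Lemma A.2, $\sigma$ and $r$ are algebraically independent on a fiber, so this is an identity of polynomials. Setting $\sigma=0$ in it gives $X(U)=0$. Since $\sigma=v/r$, this contradicts (12).

Otherwise, shrink the set so that $V\neq0$. Eliminating $G$ between (20) and (21) yields

$$
\dot C-C\dot V/V=\mu\big[X(U)r+\big(Y(U)-\dot V/V\big)(\sigma r+V)\big].
$$

By (20) and Lemma A.2, the functions $\sigma,\mu,r$ are algebraically independent on each fiber. The left-hand side is affine in $r$, so the bracket vanishes as a polynomial in $\sigma$ and $r$. Its coefficient of $\sigma$ gives $\dot V=Y(U)V$, and the remaining term gives $X(U)=0$. Thus, on the whole open set,

$$
U=u_*:=-X_0/X_1,\qquad\dot V=Y(u_*)V.
$$

It follows that $V$ does not depend on $y_1$ or its derivatives, since otherwise $\dot V$ would have higher order than $V$.

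Because $N\ne0$, we have $K\ge1$ and $\partial\psi/\partial\eta_-=N$, where $\eta_-=y_1^{(K-1)}$. By (19), $\dot{\mathbf x}_c=u_*\mathbf n+V\mathbf n^\perp$ is low. Therefore $\mathbf x_c$ does not depend on $\eta_-$, and $\dot{\mathbf x}_c$ is affine in $\eta_-$. However, as $\eta_-$ varies, $u_*\mathbf n+V\mathbf n^\perp$ traces an arc of a circle of positive radius. This contradiction completes the proof. ∎

We can now state the classification.

**Corollary 1.** *Under Assumption 5, the models have the following properties.*

| Model | $Y_1=0$ | $Y_1\neq0$ |
|---|---|---|
| $\Sigma_6$, $\gamma\ne0$ | generically flat | generically flat |
| $\Sigma_6$, $\gamma=0$ | generically flat | nowhere flat |
| $\Sigma_5$ | generically flat | nowhere flat |
| $\Sigma_3$ | generically flat | nowhere flat |

*A fleet that contains one of these nowhere flat vehicles is itself nowhere flat.*

**Proof.** The positive entries follow from Theorem 1 and Proposition 1. For $\gamma=0$, the roll angle is added to the flat output of $\Sigma_5$.

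For the negative entries, suppose that the vehicle or the fleet is flat near some jet. By density, we may assume that the vehicle's jet is nondegenerate. The components $(\mathbf x,\mathbf n)$ of $\Phi$ form a parametrization of $\Sigma_5$ or $\Sigma_3$. By Theorem 2, $\mathbf x$ depends on $t$ alone. But $\Phi$ must also reproduce all small translations of the trajectory, which is a contradiction. ∎

*Remark.* Outputs that mix several vehicles, such as the barycenter and the formation variables, therefore cannot remove the internal dynamics of a non-rolling fleet. Theorem 2 also excludes full-state linearization by any dynamic feedback that can reproduce an open set of jets. The outputs of the resulting chains of integrators would define a parametrization in which $\mathbf x$ depends on $\mathbf y$.

Finally, we return to the rolling vehicle. The output of Theorem 1 is singular on planar motions, where the roll rate has no effect on the position within the plane. The next result shows that such a singularity is unavoidable for symmetric outputs.

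Let $\mathbf Q={\rm diag}(1,1,-1)$. The reflection $(\mathbf x,\mathbf R)\mapsto(\mathbf Q\mathbf x,\mathbf Q\mathbf R\mathbf Q)$ maps trajectories of $\Sigma_6$ to trajectories. We call its fixed trajectories *planar motions*. They obey $\Sigma_3$ and include straight-line cruise. An output is *mirror-symmetric* if each of its components is even or odd under the reflection.

**Corollary 2.** *Let $Y_1\neq0$ and let Assumption 5 hold. Then $\Sigma_6$ has no mirror-symmetric flat output near any jet of a planar motion.*

**Proof.** Suppose that $\mathbf y$ is such an output, and shrink its domain to make it invariant under the reflection. The odd components of $\mathbf y$ vanish on planar motions. Conversely, if they vanish on a trajectory, then this trajectory and its mirror image have the same flat output, so they coincide. The even components therefore form a flat output of $\Sigma_3$, which contradicts Corollary 1. ∎

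## 6. Conclusions and Future Work

An axisymmetric fin-steered AUV with linear damping and no hydrostatic terms is generically flat when its roll is used as a control. Under Assumption 5, it is nowhere flat without roll, and neither is the planar rudder-steered ship. For these two models, internal dynamics remain for every choice of outputs.

We have not treated fin-steered vehicles with a righting moment, nonlinear damping, or different sway and heave inertias. The negative results also leave open the integer values of $k$, and the existence of asymmetric flat outputs that are regular in straight-line cruise.

## Appendix A

Both lemmas use classical methods: the monodromy of Euler integrals, and Liouville's argument for non-elementary primitives.

### A.1 The integrals $G_{k-1}$ and $G_k$

**Lemma A.1.** *Let $k>0$ be a non-integer. Let $P(g_1,g_2)$ be a polynomial whose coefficients are polynomials in $\cos\chi$, $\sin^{\pm1}\chi$ and $\sin^{\pm k}\chi$. If $P(G_{k-1},G_k)=0$ on a subinterval of $(0,\pi)$, then all coefficients of $P$ vanish identically.*

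**Proof.** All the functions continue analytically along paths in $\mathbb C\setminus\pi\mathbb Z$, and the identity is preserved. Let $\varepsilon=e^{2\pi ik}\ne1$. For $a\in\{0,\pi,-\pi\}$, let $L_a$ be the loop that starts in the subinterval, approaches $a$ along the real axis, circles it once counterclockwise, and returns. For $a=-\pi$, the path passes above $0$.

Let $j\in\{k-1,k\}$. Near $a$, the difference $G_j-G_j(a)$ is $(\chi-a)^{j+1}$ times a holomorphic function. Continuation along $L_a$ therefore acts by

$$
\sin^k\chi\mapsto\varepsilon\sin^k\chi,\qquad G_j\mapsto\varepsilon G_j+(1-\varepsilon)G_j(a).
$$

We have $G_j(0)=0$, $G_j(\pi)=B_j>0$ and $G_j(-\pi)=-e^{i\pi j}B_j$, where $B_j=\int_0^\pi\sin^j\vartheta\,d\vartheta$.

Following $L_{\pm\pi}$ and then $L_0$ backwards leaves the coefficients of $P$ unchanged. It translates $\langle G_{k-1},G_k\rangle$ by

$$
(1-\varepsilon)\langle B_{k-1},B_k\rangle\qquad\text{or}\qquad(1-\varepsilon)e^{i\pi k}\langle B_{k-1},-B_k\rangle.
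$$

These two vectors form a basis of $\mathbb C^2$. For each $\chi$ in the subinterval, $P$ thus vanishes on a translate of the set of their integer combinations, and so it is the zero polynomial. ∎

### A.2 The primitive of $\mu$

**Lemma A.2.** *Let $X_1\notin\mathbb Z$ and $Y_1\ne0$. On an interval that does not contain $0$, the functions $\sigma$, $\mu=|\sigma|^{-X_1}e^{-Y_1\sigma}$ and a primitive $G$ of $\mu$ are algebraically independent over $\mathbb C$.*

**Proof.** In this proof, a prime denotes $d/d\sigma$. The logarithmic derivative of an algebraic function tends to zero at infinity, whereas $\mu'/\mu=-X_1/\sigma-Y_1$ does not. Hence $\mu$ is transcendental over $\mathbb C(\sigma)$.

Suppose that $G$ is algebraic over $\mathbb C(\sigma,\mu)$, with minimal equation $G^m+cG^{m-1}+\dots=0$. Differentiating gives an equation of lower degree, so its leading coefficient $m\mu+c'$ vanishes. Thus $\mu$ has a primitive in $\mathbb C(\sigma,\mu)$.

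Expand this primitive as a formal Laurent series in $\mu$ with coefficients in $\mathbb C(\sigma)$. Differentiation preserves each power of $\mu$, so the coefficient $f$ of $\mu^1$ satisfies

$$
f'-(X_1/\sigma+Y_1)f=1.
$$

This equation excludes poles of $f$ away from $0$. If $f$ has order $j$ at $0$, then the left-hand side has order exactly $j-1$, because $j\ne X_1$. Hence $j=1$, and $f$ is a nonconstant polynomial. The left-hand side then has the same degree as $f$, which is a contradiction. ∎
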